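# Quantum Communication Does Not Help High-Accuracy Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient quantization brings the cost of one iteration of a distributed optimization method down to a few bits per coordinate. Quantum messages appear to offer much more, since $\log n$ qubits can hold a unit vector in $\mathbb R^n$.

We show that this advantage disappears at high accuracy. Suppose $K$ processors minimize a sum of convex Lipschitz functions on the unit ball of $\mathbb R^n$ to error $\epsilon$. Once $\log(1/\epsilon)\gtrsim n\log(Kn)$, they must exchange $\Omega(Kn^2\log(1/\epsilon))$ qubits. The bound allows shared entanglement and places no restriction on rounds or local computation. A deterministic classical method based on quantized subgradients matches it up to a factor $O(\log(Kn))$. At accuracy $1/\mathrm{poly}(n)$, we prove that two processors already need $n^{4/3-\alpha}$ qubits, for every constant $\alpha>0$.

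## 1 Introduction

Training a model on partitioned data is often limited by the network rather than by computation. In the basic formulation, processor $i\in\{0,\dots,K-1\}$ holds a convex $1$-Lipschitz function $f_i$ on the unit ball of $\mathbb R^n$. With probability at least $2/3$, processor $0$ must output a point $\hat x$ of the ball such that
$$
f(\hat x)\le \min_{\|x\|\le1} f(x)+\epsilon,\qquad f=\sum_i f_i. \tag{1}
$$
We write $L=\log(1/\epsilon)$.

Compression schemes such as QSGD [1] reduce the cost of each iteration of a given method. A broader question is how much communication the *problem* requires. Tsitsiklis and Luo [24] asked this for two processors in 1987. They proved a lower bound of order $nL$ and gave a cutting-plane protocol whose cost is quadratic in $n$.

With quantum messages, a polynomial saving is plausible. A gradient can be stored in the amplitudes of a few qubits, and large savings are known for related regression and learning tasks [11, 18]. One might therefore hope to solve (1) with about $nL$ qubits per processor, which is the cost of announcing the solution.

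**Contributions.** We rule this out. Our main result is that every entanglement-assisted quantum protocol for (1) exchanges
$$
\Omega\Big(KnL\cdot\min\Big\{n,\frac{L}{\log(Kn)}\Big\}\Big)
$$
qubits, provided that $L\gtrsim\log(Kn)$ (Theorem 3.5). To show tightness, we include a deterministic classical protocol with cost $O(Kn^2L\log(Kn))$ (Theorem 3.7). Thus, as $\epsilon\to0$, the deterministic, randomized and quantum complexities all equal $Kn^2L$, up to a factor $O(\log(Kn))$ that does not depend on $\epsilon$.

A second construction gives a lower bound of $n^{4/3-\alpha}L$ qubits for two processors, already for $\epsilon=1/\mathrm{poly}(n)$ (Theorem 3.6). We do not determine the exact quantum complexity in that regime.

Both lower bounds use two ideas. First, we split a random rotation between two parties so that applying it to a fresh vector costs about $nL$ qubits, even after a long preparatory conversation. Second, we show that a protocol can react to an entry of a large random table only if the table's holder could, at some moment, have guessed its position. Our objectives chain many table lookups, each located by rotating the result of the previous one.

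**Related Work.** Alistarh and Korhonen [2] extended the counting bound of [24] to randomized protocols with many processors, obtaining about $KnL$ bits. Vempala, Wang and Woodruff [26] proved bounds quadratic in $n$ for exact linear systems, where the output itself has quadratic length. Ghadiri et al. [10] solve well-conditioned linear programs to polynomial accuracy with $\tilde O(Kn^{3/2}+n^2)$ words. They also prove classical lower bounds for high-precision inner products, which are the closest precursor of our hidden rotation. Other lower bounds restrict the algorithm's updates [4] or allow only one pass [9]. All of these results are classical.

Augustino et al. [5] prove quantum lower bounds for convex optimization in a *query* model, by tracking the rank of Fourier frequencies. Such bounds do not apply when each party may inspect its whole function. Lemma 3.1 also separates frequencies by rank, within the factorization-norm method of [16, 22].

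Lemmas 3.3 and 3.4 build on average encoding [15], round-by-round arguments [3, 13, 23] and the hybrid method [6]. Lemma 3.2 uses rewinding in the spirit of [17, 25]. The hard instances descend from pointer chasing [20] and Nemirovski's chain functions [19]. The passage from one link to $K$ links is symmetrization [21].

## 2 Preliminaries

Logarithms are in base $2$. For matrices, $\|\cdot\|$ is the Frobenius norm.

**Communication Model.** Processor $0$ is a parameter server, and the others are workers. In each step, the server picks a worker, possibly as the result of a measurement, and the two exchange one qubit in each direction. A worker sees only its own link. The processors may start with any shared entangled state that is independent of the inputs. Registers are finite-dimensional, and local operations are arbitrary measurable functions of the local input. The *cost* is the worst-case number of qubits sent. This model includes the classical coordinator model.

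For two parties, Alice and Bob, we use the standard unitary form. At time $j=1,\dots,T$, both apply local unitaries and then one qubit changes hands. The state after this is $\psi(j)$. Measurements are deferred to the end.

**Quantum Information.** We use two standard facts [8, 15].

- **(F1)** Receiving a qubit increases a party's mutual information with a classical variable by at most $2$. Its information about a tuple of independent variables is at least the sum of its information about each.
- **(F2)** Suppose pure states $\psi,\psi'$ have reduced states $\varrho,\varrho'$ at one party. Then some unitary $U$ of the other party satisfies $\|\psi'-U\psi\|^2\le \mathrm D(\varrho'\|\varrho)$.

Fact (F2) is Uhlmann's theorem combined with the bound of fidelity by relative entropy.

**The Sphere.** We give $\mathbb S^{r-1}$ its uniform probability measure. A Euclidean ball of radius $a$ meets it in measure at most $a^{r-1}$, because surface area is monotone under inclusion of convex bodies.

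For $0<\zeta<1/2$, fix a partition of the sphere into $m_0$ *cells* of equal measure and diameter at most $\zeta$. We identify each cell with one of its points, and write $[y]$ for the cell of $y$. Let
$$\mathrm{cap}(y)=\{u\in\mathbb S^{r-1}:\langle u,y\rangle\ge\sqrt{1-\zeta^2}\}.$$
This set lies in a ball of radius $\zeta$. Comparing it with its base disk shows that it has measure at least $\zeta^{r-1}/(2r)$.

## 3 Quantum Communication Lower Bounds

This section states our tools and results. The proofs are in the appendix.

### 3.1 Hidden Rotations

**The Gadget.** Let $A\in\mathbb R^{r\times D}$, $X\in\mathbb R^{D\times r}$ and $Z\in\mathbb R^{r\times r}$ be independent standard Gaussian matrices. Condition them on $\|A\|,\|X\|\le2\sqrt{rD}$ and $\|Z\|\le2r$. Each condition has probability at least $3/4$.

Let $O$ be an independent Haar orthogonal $r\times r$ matrix. Obtain $\bar O$ by rounding its entries towards zero to multiples of $\delta$. Set
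$$
M=\bar O+\delta Z,\qquad H=AX/\eta-M .
$$
Alice holds $X$, Bob holds $A$, and both may know $H$. Then $\|M-O\|\le3\delta r$, and
$$
x=Xv\quad\Longrightarrow\quad Ax/\eta-Hv=Mv. \tag{2}
$$
So if Alice's function enforces $x=Xv$, then Bob's function can depend on $Mv$, although neither party knows $M$.

Let $C_1$ be a sufficiently large absolute constant. We call the parameters *admissible with rank $\rho$* if
$$C_1\le r\le D,\qquad 1\le\rho\le r,\qquad \rho D\ge16r^2,\qquad \delta\le1/r,\qquad \eta\le(\delta/D)^{C_1}.$$
In that case we put
$$
B=\tfrac1{16}\rho D\log(1/\eta),\qquad \Lambda=\big(D\log(1/\eta)/\delta\big)^{C_1\rho r}.
$$
The first lemma says that $B$ qubits reveal about as much as $\rho$ matrix-vector products do.

**Lemma 3.1.** *For admissible parameters, consider a protocol with at most $B$ qubits, after which Bob obtains an outcome $o$ from a finite set. For all nonnegative functions $\phi_o$,*
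$$\mathbb E\,\phi_o(O)\le\Lambda\max_{o'}\mathbb E\,\phi_{o'}(O).$$

**Fresh Directions.** Consider the following experiment.

1. Both parties receive *advice* $\chi$, an arbitrary function of $(A,X,H,O)$ with at most $J$ values. They exchange at most $T_0$ qubits.
2. Both receive an independent uniform $y\in\mathbb S^{r-1}$. They run a unitary protocol $V_y$ with at most $b$ qubits.
3. A point $u$ is drawn uniformly from $\mathrm{cap}(Oy)$. It is not shown to the parties.

An *address* $\omega^*$ in a finite set is determined by $(A,X,H,O,y,u)$. Each address $\omega$ has a weight $p(\omega)>0$. We assume that $u\in\mathcal R(\chi,\omega^*)$ always holds, for fixed sets $\mathcal R(\chi,\omega)$ of measure at most $2^{-\ell}p(\omega)$.

**Lemma 3.2.** *For admissible parameters, let $0\preceq F_\omega\preceq I$ be operators of Bob, depending on $(A,H,\chi,y)$, with $\sum_\omega p(\omega)F_\omega\preceq2^{\ell/4}I$. Suppose that some integer $1\le k\le r/2$ satisfies*
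$$
T_0+2kb\le B,\qquad J\Lambda(4r/\zeta)^{k^2}\le2^{k\ell/2}. \tag{3}
$$
*Then the mean of $F_{\omega^*}$ in the final state is at most $2^{-\ell/8}$.*

### 3.2 Planted Tables

A *table* $\mathcal T$ is a finite array of independent, finitely valued entries. An *item* $\xi=(\omega,z)$ is a position and a value, with weight $p(\xi)=\Pr[\mathcal T(\omega)=z]>0$.

We store a table in its holder's register as the superposition whose squared amplitudes are its probabilities. The protocol uses this register only as a control. Let $P_\xi$ be $p(\xi)^{-1/2}$ times the projector onto $\mathcal T(\omega)=z$. Then $P_\xi\psi(j)$ is the state of the run in which $\xi$ is *planted*, meaning that the table is conditioned on it.

**Lemma 3.3.** *Consider a protocol with random classical inputs and an independent table. There are unitaries $U_{j,\xi}$ on the holder's registers at time $j$, and operators $0\preceq E_{j,\xi}\preceq I$ on those registers and the $j$th qubit, such that:*

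*(i) $\sum_\xi p(\xi)\,\mathbb E\|(P_\xi-U_{j,\xi})\psi(j)\|^2\le2j$;*

*(ii) $\sum_\xi p(\xi)\,\mathbb E\langle\psi(j),E_{j,\xi}\psi(j)\rangle\le2j$;*

*(iii) for all inputs, $\|(P_\xi-U_{\tau,\xi})\psi(\tau)\|\le2\sum_{j=1}^\tau\langle\psi(j),E_{j,\xi}\psi(j)\rangle^{1/2}$.*

*These operators depend only on the holder's classical input.*

The $E_{j,\xi}$ play the role of query magnitudes, even though the holder may read the entire table.

**Chains.** Suppose now that the inputs of a $T$-qubit protocol consist of random *background* data and tables $\mathcal T_1,\dots,\mathcal T_m$. Each table is held by one party. Let $\xi_1,\dots,\xi_m$ be random items, jointly distributed with the background. In the *planted run*, each $\xi_s$ is planted in $\mathcal T_s$.

Fix release times $0\le\tau_1\le\dots\le\tau_m=T$. In a *delayed run of order $s$*, nothing is planted. Instead, for each $s'\le s$, the holder of $\mathcal T_{s'}$ applies an extra local unitary just after time $\tau_{s'}$. This unitary depends only on that party's background input and its own items of index at most $s'$. It uses tables of index above $s'$ only as controls.

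A *$\lambda$-test* for step $s$ at time $j$ is a family $0\preceq F_\xi\preceq I$ with $\sum_\xi p(\xi)F_\xi\preceq\lambda I$. It acts on the registers of the holder of $\mathcal T_s$ and the $j$th qubit. It depends only on that party's background input and its own items of index below $s$. It uses tables of index above $s$ only as controls.

**Lemma 3.4.** *Let $\beta\ge2T/\lambda$. Suppose that for every $s$, every delayed run $\Phi$ of order $s-1$, and every $\lambda$-test for step $s$ at a time $1\le j\le\tau_s$, the mean of $F_{\xi_s}$ in the state*
$$P_{\xi_m}\cdots P_{\xi_{s+1}}\Phi(j)$$
*is at most $2\beta$. Then some delayed run of order $m$ reproduces the planted run's joint law of output, background and items, to within total variation distance $5mT\sqrt\beta$.*

### 3.3 Main Results

**High-Accuracy Regime.** We give each worker a quadratic function with small random bumps at many scales. The bumps at one scale move the minimizer, and its rotated position selects the bumps that matter at the next scale.

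**Theorem 3.5.** *There are constants $c,C>0$ with the following property. For $K\ge2$, $n\ge C$ and $L\ge C\log(Kn)$, every quantum protocol for (1) has cost at least*
$$c\,KnL\min\{n,\,L/\log(Kn)\}.$$

**Polynomial-Accuracy Regime.** When $L=O(\log n)$, there are too few scales for this construction. We instead place nearly $n^{1/3}$ lookups at a single scale, and use a hierarchical code to keep the irrelevant table entries from interfering.

**Theorem 3.6.** *For every $\alpha>0$ there is a constant $C_\alpha$ with the following property. For $K=2$, $n\ge C_\alpha$ and $L\ge C_\alpha\log n$, every quantum protocol for (1) has cost at least $n^{4/3-\alpha}L$.*

**A Matching Protocol.** The center-of-gravity method can be run on quantized subgradient differences.

**Theorem 3.7.** *A deterministic classical protocol solves (1) with $O(Kn^2\log(Kn)\log(Kn/\epsilon))$ bits.*

**Discussion.** For $L\ge Cn\log(Kn)$, Theorems 3.5 and 3.7 differ by a factor $O(\log(Kn))$. Randomness, quantum messages and entanglement together can save no more than that. The proof of Theorem 3.5 bounds the expected traffic on *every* link, under a single input distribution.

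## 4 Conclusions and Future Work

We have determined the quantum communication complexity of high-accuracy convex optimization up to one logarithmic factor, and shown that it remains superlinear in the dimension at polynomial accuracy. The main open question is where the two-party exponent lies between $4/3$ and $2$ in the latter regime. Our hard functions also contain exponentially large tables. It would be interesting to obtain the same bounds for least squares.

## Roadmap of the Appendix

Appendix A proves the four lemmas. Appendices B, C and D prove Theorems 3.5, 3.6 and 3.7.

## A Proofs of the Lemmas

### A.1 Proof of Lemma 3.1

The inputs depend on $O$ only through $\bar O$. It therefore suffices to bound $\sum_o\max_{\bar O}\Pr[o\mid\bar O]$ by $\Lambda$. Merging outcomes with the same maximizer leaves this sum unchanged. So assume that the outcomes are the at most $(3/\delta)^{r^2}$ values of $\bar O$. We must bound
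$$\Sigma=\sum_o\Pr[o\mid\bar O=o].$$

Define the local operations arbitrarily on inputs that never occur. Let $q_{H,o}(A,X)$ be the probability of outcome $o$. Weight the law of $(A,X)$ by $q_{H,o}$, and let $\nu_{H,o}$ be its image under $(A,X)\mapsto AX/\eta$. Then $\nu=\sum_o\nu_{H,o}$ is a probability measure that does not depend on $H$.

**High-rank frequencies.** Expand each transmitted qubit in the standard basis. The final state becomes a sum of at most $2^B$ terms, each a tensor product of local contractions applied to the initial state. Hence $q_{H,o}$ is a sum of at most $4^B$ terms $\langle a(X),a'(A)\rangle$, with vectors of norm at most $1$. We set these vectors to zero outside the conditioning events. We may then use unconditioned Gaussians, at the cost of a factor $2$.

Let $\Theta$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$. Then $\langle\Theta,AX\rangle=\sum_j\sigma_j\langle A_j,X_j\rangle$, where the $A_j,X_j$ are independent standard Gaussian vectors in $\mathbb R^D$. Fix those with $j>\rho$. The Gaussian density on $\mathbb R^D$ has squared $L^2$ norm $(4\pi)^{-D/2}$. Cauchy–Schwarz and Plancherel therefore bound each term's Fourier coefficient by $\prod_{j\le\rho}(2\sigma_j/\eta)^{-D/2}$. Thus
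$$
\sigma_\rho\ge\sqrt\eta\quad\Longrightarrow\quad|\hat\nu_{H,o}(\Theta)|\le2\cdot4^B\eta^{\rho D/4}=2\eta^{\rho D/8}. \tag{4}
$$

**Low-rank frequencies.** With high probability, a normalized Gaussian linear map from $\mathbb R^{r\times r}$ to $O(\rho r)$ dimensions preserves the norms of all matrices of rank at most $\rho$ within a factor $2$ [7]. By Markov's inequality, its operator norm is at most $2r$ with probability at least $3/4$. Fix a map with both properties, and let $\Pi$ project onto the orthogonal complement of its kernel. Then $\|\Pi\Theta\|\ge\|\Theta\|/(4r)$ whenever $\Theta$ has rank at most $\rho$.

Put $G=(D\log(1/\eta))^{10}$. Let $g$ be the centered Gaussian density with variance $G^2$ on the range of $\Pi$ and variance $\delta^2$ on its kernel. The density of $\delta Z$ is at most $\frac43\Lambda_0g$, where $\Lambda_0=(G/\delta)^{\operatorname{rank}\Pi}$. The entries of $H$ have absolute value at most $5rD/\eta$. Integrating over that cube gives
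$$
\Sigma\le\tfrac43\Lambda_0\int\sum_o(\nu_{H,o}*g)(H+o)\,dH. \tag{5}
$$

**Removing the shift.** Let $a=1/(10r^2)$. Let $\kappa_1$ be the function whose Fourier transform is $1$ on $[-a^2,a^2]$, is $0$ outside $[-a,a]$, and is linear in between. Writing it as a difference of two Fejér kernels gives $\|\kappa_1\|_1\le(1+a)/(1-a)$. Bernstein's inequality gives $\|\kappa_1'\|_1\le a\|\kappa_1\|_1$. Hence $\kappa_1^*(x)=\sup_{|t|\le1}|\kappa_1(x+t)|$ has integral at most $(1+2a)\|\kappa_1\|_1\le1+5a$.

Let $\kappa$ and $\kappa^*$ be the $r^2$-fold products of these functions. The entries of $o$ lie in $[-1,1]$, so
$$
\int\sum_o|(\nu_{H,o}*g*\kappa)(H+o)|\,dH\le\int\nu*g*\kappa^*\le2. \tag{6}
$$

It remains to bound the effect of inserting $\kappa$. Only frequencies with $\|\Theta\|\ge a^2$ are affected. If such a frequency has $\sigma_\rho<\sqrt\eta$, it is within $\sqrt{r\eta}$ of a matrix of rank at most $\rho$. Then $\|\Pi\Theta\|\ge a^2/(8r)$, and the choice of $G$ gives $\hat g(\Theta)\le\eta^{\rho D}e^{-\delta^2\|\Theta\|^2/2}$. For the other frequencies we use (4). Fourier inversion yields
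$$\|\nu_{H,o}*g-\nu_{H,o}*g*\kappa\|_\infty\le2\delta^{-r^2}\eta^{\rho D/8}.$$
After summing over $o$ and integrating over the cube, the error is at most
$$2\big(30rD/(\delta^2\eta)\big)^{r^2}\eta^{\rho D/8}\le\eta^{\rho D/8-2r^2}\le1 .$$
With (5) and (6), this gives $\Sigma\le4\Lambda_0\le\Lambda$. ∎

### A.2 Proof of L2.

Here we prove Lemma 3.2. Let $\mu$ be the mean to be bounded, let $\psi$ be the state after step 1, and put $\lambda=2^{\ell/4}$.

Draw $k$ independent pairs $(y_j,u_j)$ for the same gadget. Let $\omega_j^*$ be their addresses, and set $G_j=V_{y_j}^\dagger F_{\omega_j^*}V_{y_j}$. For a fixed gadget, the operator $\bar G=\mathbb E\,G_j$ is positive semidefinite. Jensen's inequality gives
$$\mu^k\le\mathbb E\langle\psi,\bar G^k\psi\rangle=\mathbb E\langle\psi,G_k\cdots G_1\psi\rangle,\qquad\text{so}\qquad \mu^{2k}\le\mathbb E\|G_k\cdots G_1\psi\|^2 .$$

Consider the following protocol. After step 1, for each $j$ in turn, the parties apply $V_{y_j}$. Bob then measures with Kraus operators $\sqrt{p(\omega)/\lambda}\,F_\omega$, completed by a failure outcome. The parties then apply $V_{y_j}^\dagger$. This uses at most $B$ qubits. It returns $(\omega_j^*)_j$ with probability $\|G_k\cdots G_1\psi\|^2\prod_jp(\omega^*_j)/\lambda$. Therefore its outcome $(\omega_j)_j$ satisfies
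$$
\mu^{2k}\le\mathbb E\prod_j\frac{\lambda}{p(\omega_j)}\mathbf 1[u_j\in\mathcal R(\chi,\omega_j)],
$$
where failures contribute zero.

Fix $Y=(y_1,\dots,y_k)$. Let $\Gamma(Y)$ bound the joint density of $(u_1,\dots,u_k)$ when $O$ is averaged out. Bound the last expectation by the sum, over all $J$ values of $\chi$, of the expectations with that value hard-wired. Applying Lemma 3.1 to each term gives
$$
\mu^{2k}\le J\Lambda(\lambda2^{-\ell})^k\,\mathbb E\,\Gamma(Y).
$$

Let $s_j$ be the distance from $y_j$ to the span of $y_1,\dots,y_{j-1}$. Given $Oy_1,\dots,Oy_{j-1}$, the point $Oy_j$ is uniform on an $(r-j)$-dimensional sphere of radius $s_j$. It lies in a given cap with probability at most $(\zeta/s_j)^{r-j}$. Since $u\in\mathrm{cap}(x)$ is equivalent to $x\in\mathrm{cap}(u)$, we may take
$$\Gamma(Y)=\prod_j2r\,\zeta^{1-j}s_j^{-(r-j)}.$$
The $s_j$ are independent, with $s_1=1$ and $s_j^2\sim\mathrm{Beta}(\frac{r-j+1}2,\frac{j-1}2)$ for $j>1$. The Beta integral gives $\mathbb E\,s_j^{-(r-j)}\le2r^{(j-1)/2}$. Hence $\mathbb E\,\Gamma(Y)\le(4r/\zeta)^{k^2}$, and (3) yields $\mu^{2k}\le2^{-k\ell/4}$. ∎

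### A.3 Proof of Lemma 3.3

Fix the holder's classical input. Purify the other party's input on that party's side. By (F1), at time $j$ the other party's informations about the individual table entries sum to at most $2j$. This sum equals $\sum_\xi p(\xi)\mathrm D(\varrho^\xi\|\varrho)$, where $\varrho^\xi$ and $\varrho$ are its states with and without planting.

Now (F2) supplies unitaries that satisfy (i). At time $0$, let $U_{0,\xi}$ simply re-prepare the planted entry, so that the error is zero on every input.

Let $\tilde U_{j,\xi}$ be $U_{j-1,\xi}$ conjugated by the holder's unitary at time $j$. Put
$$D_{j,\xi}=\tilde U_{j,\xi}-U_{j,\xi},\qquad E_{j,\xi}=D_{j,\xi}^\dagger D_{j,\xi}/4.$$
The joint unitary $V_j$ at time $j$ commutes with $P_\xi$. Hence
$$
(P_\xi-U_{j,\xi})\psi(j)=V_j(P_\xi-U_{j-1,\xi})\psi(j-1)+D_{j,\xi}\psi(j).
$$
This identity and (i) give (ii). Iterating the identity gives (iii). ∎

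### A.4 Proof of Lemma 3.4

Let $\Phi^0$ be the run with nothing planted. Given $\Phi^{s-1}$, consider the run
$$\Psi=P_{\xi_m}\cdots P_{\xi_{s+1}}\Phi^{s-1}.$$
In it, the tables of index above $s$ can be regarded as classical inputs, and $\mathcal T_s$ is independent of all inputs. Apply Lemma 3.3 to $\Psi$ and $\mathcal T_s$. Define $\Phi^s$ by inserting $U_{\tau_s,\xi_s}$ into $\Phi^{s-1}$ after time $\tau_s$.

For $1\le j\le\tau_s$, let $Q$ project onto the eigenspaces of $\sum_\xi p(\xi)E_{j,\xi}$ with eigenvalue at most $\lambda$. By (ii), the mean of $I-Q$ in $\Psi(j)$ is at most $2T/\lambda\le\beta$. The family $F_\xi=QE_{j,\xi}Q$ is a $\lambda$-test, and $E_{j,\xi}\preceq2F_\xi+2(I-Q)$. So the mean of $E_{j,\xi_s}$ is at most $6\beta$.

By (iii), the runs $P_{\xi_m}\cdots P_{\xi_s}\Phi^{s-1}$ and $P_{\xi_m}\cdots P_{\xi_{s+1}}\Phi^s$ end at root-mean-square distance at most $2T\sqrt{6\beta}\le5T\sqrt\beta$. Sum over $s$. The distance between unit vectors bounds the total variation distance of any measurement. ∎

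## B Proof of Theorem 3.5

**Parameters.** Let $c_1$ be a small constant, chosen after $C_1$, and let $C_2$ be a large constant. The constant $C$ of the theorem is chosen last. Set
$$
r=\lfloor c_1n/40\rfloor,\qquad D=n-r,\qquad \rho=\lfloor c_1r\rfloor,\qquad k=\lfloor r/16\rfloor,
$$
$$
\zeta=(KnL)^{-C_2},\qquad\delta=\zeta/r,\qquad\eta=\epsilon^{1/8},\qquad \ell=\tfrac r2\log(1/\zeta),
$$
$$
N=\lfloor c_1\min\{r,L/\log(1/\zeta)\}\rfloor,\qquad b=\lfloor B/r\rfloor,\qquad T=(N-1)b.
$$
These parameters are admissible, $N\ge2$, and $b=\Omega(nL)$. If $L\le(Kn)^2$, then $\log(1/\zeta)=O(\log(Kn))$. Otherwise $N=\Omega(n)$. In both cases,
$$T=\Omega\big(nL\min\{n,L/\log(Kn)\}\big).$$

**The Functions.** The variables are $(v,x)\in\mathbb R^r\times\mathbb R^D$. The server holds $X$. Worker $i$ holds $(A_i,H_i)$ from a gadget with this $X$ and otherwise independent randomness.

Let $\theta=1/(1000rNK)$. Fix a smooth cutoff $\varphi$ supported inside the centered unit cube of $\mathbb R^{2r}$. It equals $1$ at points of the cube at distance at least $\theta$ from the boundary. Its first two derivatives are bounded by $(r/\theta)^{O(1)}$.

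For each level $t=1,\dots,N$, worker $i$ receives an independently and uniformly shifted grid of cubes of side $\Delta_t=\zeta^{3t}$ in $\mathbb R^{2r}$. It also receives a table. The table assigns an independent uniform cell $z$ of the sphere to every cube that meets the unit ball. On such a cube, with center $c=(c_v,c_w)$, define
$$
h_{i,t}(v,w)=\zeta\Delta_t\,\varphi\Big(\frac{(v,w)-c}{\Delta_t}\Big)\langle z,v-c_v\rangle .
$$
On the other cubes, let $h_{i,t}=0$. For large $C_2$, the Hessian of $\sum_th_{i,t}$ has operator norm at most $N\zeta(r/\theta)^{O(1)}\le1/2$. So the function
$$
f_i(v,x)=\tfrac12\|v\|^2+\tfrac12\|w\|^2-\sum_th_{i,t}(v,w),\qquad w=A_ix/\eta-H_iv,
$$
is convex.

On the ball of radius $3n$, these functions have a common Lipschitz constant $\mathcal L=\mathrm{poly}(n)/\eta^2$. Put $f_0=K\mathcal L\|x-Xv\|$. Then $f(v,x)\ge\tilde f(v):=f(v,Xv)$ on the unit ball. All the functions are $\eta^{-3}$-Lipschitz there, and we run the protocol on the functions $\eta^3f_i$.

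**The Minimizer.** Write $\pi_i(v)=(v,M_iv)$ and
$$W=\sum_{i\ge1}(I+M_i^\top M_i)=2(K-1)(I+O(\zeta)).$$
Starting from $v_0=0$, let $z_{i,t}$ be worker $i$'s entry for the level-$t$ cube containing $\pi_i(v_{t-1})$, and set
$$
v_t=v_{t-1}+\zeta\Delta_tW^{-1}\sum_iz_{i,t}. \tag{7}
$$

The level-$t$ shifts are independent of the points $\pi_i(v_{t-1})$. So, except with probability $KN\cdot8r\theta<0.01$, every $\pi_i(v_{t-1})$ is at distance at least $2\theta\Delta_t$ from the boundary of its cube. Moreover, $\|\pi_i(v_N)-\pi_i(v_{t-1})\|\le3\zeta\Delta_t<\theta\Delta_t$. On this event, all the relevant cutoffs equal $1$ near $\pi_i(v_N)$. By (2),
$$\nabla\tilde f(v_N)=Wv_N-\sum_{i,t}\zeta\Delta_tz_{i,t}=0.$$

The point $(v_N,Xv_N)$ lies in the unit ball, and $\tilde f$ is $\frac12$-strongly convex. For small $c_1$, a correct output therefore satisfies
$$
\|\hat v-v_N\|\le2\sqrt{\epsilon\eta^{-3}}\le\zeta^3\Delta_N. \tag{8}
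$$

**One Link.** Suppose that some worker $i$ has expected traffic at most $T/100$. Call it Bob, and let Alice simulate everyone else. Truncate their conversation, or pad it, to $T$ qubits. Then (8) holds with probability above $0.6$.

Take Bob's tables as $\mathcal T_1,\dots,\mathcal T_N$, and everything else as background. Draw independent uniform $y_1,\dots,y_N\in\mathbb S^{r-1}$, and run (7) with $z_{i,t}=[y_t]$. Let $\omega_t$ be the level-$t$ cube containing $\pi_i(v_{t-1})$, and put $\xi_t=(\omega_t,[y_t])$. Planting these items gives exactly our input distribution.

We apply Lemma 3.4 with $\tau_t=(t-1)b$, $\lambda=2^{\ell/4}$ and $\beta=2^{-\ell/8}$. Step $1$ has nothing to check. Fix $t\ge2$ and a $\lambda$-test. Planting uniform values in the later tables does not change their joint law with the earlier data. So we may evaluate the test in the delayed run itself. Averaging over $y_t$ gives operators $F_\omega$ with $\sum_\omega F_\omega\preceq\lambda I$.

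Now fix $y_1,\dots,y_{t-2}$, the shifts, and the other workers' tables and matrices $A_{i'},M_{i'}$. Let $v^\circ$ be $v_{t-1}$ with the term containing $z_{i,t-1}$ deleted. Let $\omega^\circ$ be the level-$t$ cube containing $\pi_i(v^\circ)$. We use the advice
$$\chi=(\omega_1,\dots,\omega_{t-1},\omega^\circ),$$
which does not depend on $y=y_{t-1}$. Each cube in this list has at most $(3\zeta^{-3}+2)^{2r}$ possible values given its predecessor. Hence $J\le\zeta^{-8rN}$.

With this advice, the delayed run is an experiment of the kind in Lemma 3.2. Its first part ends at time $\tau_{t-1}$. The protocol $V_y$ starts with Bob's extra unitary for step $t-1$. For a test at an earlier time, we stop the first part there and take $V_y=I$.

Put $s=\zeta\Delta_{t-1}/(2(K-1))$. By (7), the $w$-coordinates of the centers of $\omega_t$ and $\omega^\circ$ differ by $s(Oy+O(\zeta))$. So $(\chi,\omega_t)$ determines a ball of radius $O(\zeta)$ that contains $\mathrm{cap}(Oy)$. This ball meets the sphere in measure at most $2^{-\ell}$, and we take $p(\omega)=1$.

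To check (3), note that $(N+2k)b\le B$. Also, for small $c_1$,
$$
J\Lambda(4r/\zeta)^{k^2}\le\zeta^{-(8+2C_1)c_1r^2-2k^2}\le\zeta^{-kr/4}=2^{k\ell/2}.
$$
Lemma 3.2 now bounds the mean of the test by $\beta$.

By Lemma 3.4, some delayed run satisfies (8) with probability at least $0.6-5NT\sqrt\beta>1/2$. In that run, $y_N$ is first used after all communication has ended. Alice's output is therefore independent of $y_N$, given the other data. But (7) and (8) confine $y_N$ to a ball of radius $O(\zeta)$ determined by the output and those data. This has probability at most $2^{-\ell}$, a contradiction.

So every link has expected traffic above $T/100$. Summing over the $K-1$ links proves the theorem. ∎

## C Proof of Theorem 3.6

If $L>n$, Theorem 3.5 is stronger, so assume $L\le n$. Fix a large constant integer $h\ge6$. Implied constants below may depend on $h$. Choose a prime $q$ between $\frac12n^{1/(3h+5)}$ and $n^{1/(3h+5)}$, and set
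$$
N=r=q^h-1,\qquad S=n^{100},\qquad D=\lfloor n/2\rfloor,\qquad\zeta=\frac1{1000N},\qquad\delta=\zeta/n^2,\qquad\eta=\epsilon^{1/8}.
$$

### C.1 A Hierarchical Code

Write a stage $t\in\{0,\dots,N\}$ in base $q$, with digits $t_0,\dots,t_{h-1}$. A *state* is a tuple $\sigma=(\sigma_0,\dots,\sigma_{h-1})\in[S]^h$. In passing from stage $t$ to stage $t+1$, let $j^*$ be the position of the lowest nonzero digit of $t+1$. For a *symbol* $a\in[S]$, the state $\sigma\circ a$ is obtained by overwriting $\sigma_0,\dots,\sigma_{j^*}$ with $a$.

For each $j$, encode $(\sigma_{j+1},\dots,\sigma_{h-1})$ injectively as a polynomial $g_j^\sigma$ over $\mathbb F_q$ of degree at most $d=O(1)$. The *label* of $\sigma$ at stage $t$ is $(g_j^\sigma(t_j))_{j<h}\in\mathbb F_q^h$.

Let $\mathrm{col}_t(\sigma,\sigma')$ be $1$ if the two labels are equal, and $0$ otherwise. Define
$$
\mathrm{res}_t(\sigma,\sigma')=\sum_{j<h}(d+1)^j\sum_{x=t_j+1}^{q-1}\mathbf 1\Big[g_j^\sigma(x)=g_j^{\sigma'}(x),\ \text{and }g_i^\sigma(t_i)=g_i^{\sigma'}(t_i)\text{ for all }i>j\Big].
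$$
This quantity is at most $R=q(d+1)^h$. It is a reserve that pays for future label collisions, in the following sense.

**Lemma C.1.** *If $\sigma\circ a\ne\sigma'\circ a'$, then*
$$(\mathrm{col}_{t+1}+\mathrm{res}_{t+1})(\sigma\circ a,\sigma'\circ a')\le\mathrm{res}_t(\sigma,\sigma').$$

*Proof.* Let $\iota$ be $1$ if the new labels agree in all positions $j\ge j^*$, and $0$ otherwise. The terms with $j>j^*$ are unchanged. The term with $j=j^*$ decreases by $\iota(d+1)^{j^*}$.

The terms with $j<j^*$ were zero. For these $j$, the two new polynomials are distinct, so they agree in at most $d$ places. The new terms and the collision therefore total at most
$$\iota\Big(1+d\sum_{j<j^*}(d+1)^j\Big)=\iota(d+1)^{j^*}.\qquad∎$$

Put $\gamma=1/(40R)$. The kernels $\mathrm{col}_t$ and $\mathrm{res}_t$ are nonnegative combinations of equality kernels, so they are positive semidefinite. The Johnson–Lindenstrauss lemma [14] gives vectors of dimension $O(N^2\log n)$ such that, within additive error $\zeta$,
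$$
\langle e(\sigma),e(\sigma')\rangle\approx\mathbf 1[\sigma=\sigma'],
$$
$$
\langle e^-_t(\sigma),e^-_t(\sigma')\rangle\approx\gamma(\mathrm{col}_t+2\,\mathrm{res}_t),\qquad
\langle e^+_t(\sigma),e^+_t(\sigma')\rangle\approx2\gamma(\mathrm{col}_t+\mathrm{res}_t).
$$
In particular, $\|e_t^\pm(\sigma)\|\le1/3$.

### C.2 The Hard Instance

**Variables.** There is one block $v_\kappa\in\mathbb R^r$ for each pair $\kappa$ consisting of a stage $t<N$ and a label. Write $\kappa(t,\sigma)$ for the block of state $\sigma$ at stage $t$. There are also vectors $z_t,z_t^-,z_t^+$ for $t\le N$, and $x\in\mathbb R^D$. The blocks have total dimension at most $q^{3h}$. All the variables together have dimension $D+O(q^{3h}\log n)\le n$.

Each block has an independent gadget. Alice holds all the $X_\kappa$. Bob holds all the $A_\kappa$, the matrices $H_{\kappa\kappa}=H_\kappa$, and, for $\kappa\ne\kappa'$, the matrix $H_{\kappa\kappa'}$ obtained by rounding $A_\kappa X_{\kappa'}/\eta$ to multiples of $\delta$. He can form
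$$w_\kappa=A_\kappa x/\eta-\sum_{\kappa'}H_{\kappa\kappa'}v_{\kappa'}.$$
If $x=\sum_\kappa X_\kappa v_\kappa$ and all blocks have norm at most $2$, then $\|w_\kappa-O_\kappa v_\kappa\|\le\zeta$.

**Tables.** Let $\ell=\gamma^2r/10$. For each $t<N$:

- Alice has a table $\mathrm{key}_t$ that assigns a uniform cell to each symbol.
- Bob has a binary table $\mathrm{list}_t$. It includes each triple $(\sigma,c,a)$ of a state, a cell and a symbol with probability $2^\ell/m_0$.

Let $a_0=1$ and $\sigma^0=(1,\dots,1)$. Draw independent uniform symbols $a_1,\dots,a_N$, and put $\sigma^{t+1}=\sigma^t\circ a_{t+1}$. Draw independent uniform $y_t\in\mathbb S^{r-1}$, and uniform $u_t\in\mathrm{cap}(O_{\kappa(t,\sigma^t)}y_t)$. We plant
$$
\mathrm{key}_t(a_t)=[y_t],\qquad(\sigma^t,[u_t],a_{t+1})\in\mathrm{list}_t .
$$

**Constraints.** Define the linear forms
$$
\mathsf a_t(\sigma)=\langle e(\sigma),z_t\rangle-\langle e_t^+(\sigma),z_t^+\rangle,\qquad \mathsf b_t(\sigma)=\langle e_t^-(\sigma),z_t^-\rangle .
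$$
Alice has the constraints
$$\eta^{-2}\Big\|x-\sum_\kappa X_\kappa v_\kappa\Big\|\le0,\qquad \|v_\kappa\|\le1,\qquad\|z_t\|\le1,\qquad\|z_t^\pm\|\le\tfrac13,\qquad\mathsf a_0(\sigma^0)\ge\tfrac12,$$
and, for all $t<N$ and all $\sigma$,
$$
\langle\mathrm{key}_t(\sigma_0),v_{\kappa(t,\sigma)}\rangle-\mathsf b_t(\sigma)\ge\mathsf a_t(\sigma)-10\zeta. \tag{9}
$$
For each $(\sigma,c,a)\in\mathrm{list}_t$, Bob has the constraint
$$
\mathsf a_{t+1}(\sigma\circ a)\ge\langle c,w_{\kappa(t,\sigma)}\rangle-\mathsf b_t(\sigma)-10\zeta. \tag{10}
$$
Each party's function is the maximum of zero and the violations of its constraints. We rescale the ball of radius $n^3$ to the unit ball and multiply the functions by $\eta^3$. For large $C_\alpha$, they become $1$-Lipschitz.

**The System Is Feasible.** For a fixed unit vector $y$, the fraction of cells $c$ with $|\langle c,y\rangle|>\gamma$ is at most $2e^{-\gamma^2r/8}$. Since $NS^{h+1}2^\ell e^{-\gamma^2r/8}=o(1)$, the following holds with probability $1-o(1)$. For each $t$, every unplanted key has inner product at least $-\gamma$ with $y_t$. Every unplanted list cell has inner product at most $\gamma$ with $O_{\kappa(t,\sigma^t)}y_t$.

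On this event, set $z_t^\pm=e_t^\pm(\sigma^t)$. Let $z_t$ be the multiple of $e(\sigma^t)$ that makes $\mathsf a_t(\sigma^t)=1/2$. Set
$$v_{\kappa(t,\sigma^t)}=\big(\tfrac12+\mathsf b_t(\sigma^t)\big)y_t,$$
set the other blocks to zero, and let $x=\sum_\kappa X_\kappa v_\kappa$. This point has norm below $n^3$. We check (9) and (10), evaluating the kernels against the planted state of the same stage.

- For $\sigma=\sigma^t$, the left side of (9) is at least $\frac12-\zeta$.
- For $\sigma\ne\sigma^t$, it is at least $-2\gamma(\mathrm{col}_t+\mathrm{res}_t)-\zeta$, whereas $\mathsf a_t(\sigma)\le-2\gamma(\mathrm{col}_t+\mathrm{res}_t)+2\zeta$.
- For the planted triple, the left side of (10) is $\frac12$ and the right side is smaller.
- For any other triple, the right side of (10) is at most $-2\gamma\,\mathrm{res}_t-8\zeta$. If $\sigma\circ a=\sigma^{t+1}$, the left side is $\frac12$. Otherwise it is at least $-2\gamma(\mathrm{col}_{t+1}+\mathrm{res}_{t+1})-2\zeta$, which suffices by Lemma C.1.

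**A Solution Reveals the Last Symbol.** When the system is feasible, a correct output violates each constraint by at most $\epsilon\eta^{-3}\le\zeta$. For $\kappa=\kappa(t,\sigma^t)$, it then satisfies $\|w_\kappa-O_\kappa v_\kappa\|\le2\zeta$. Also $\|[u_t]-O_\kappa[y_t]\|\le4\zeta$. So (9) and (10) give
$$\mathsf a_{t+1}(\sigma^{t+1})\ge\mathsf a_t(\sigma^t)-30\zeta.$$
Hence $\mathsf a_N(\sigma^N)\ge0.46$, and $\langle e(\sigma^N),z_N\rangle\ge1/3$.

If $i$ states have the latter property, summing their vectors gives $(i/3)^2\le(1+\zeta)^2(i+i^2\zeta)$, so $i\le10$. With probability above $0.6$, Alice can thus list ten symbols that include $a_N$.

### C.3 The Communication Bound

For a small constant $c>0$, set
$$k=\lfloor c\ell/\log n\rfloor,\qquad \rho=\lfloor ck\ell/(r\log n)\rfloor=\Theta\big(r/(q^4\log^2n)\big).$$
These parameters are admissible, and the second condition of (3) holds with $J=1$. Put $b=\lfloor B/(6r)\rfloor$ and $T=(N-1)b$. Then $T\le n^3$, and
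$$
T=\Omega(\rho DL)\ge n^{1+(h-5)/(3h+5)}L .
$$
For large $h$, the exponent exceeds $4/3-\alpha$. Suppose that a protocol succeeds with $T$ qubits.

Order the tables as $\mathrm{key}_0,\mathrm{list}_0,\mathrm{key}_1,\dots,\mathrm{list}_{N-1}$. Release $\mathrm{key}_0$ at time $0$. Release both $\mathrm{list}_t$ and $\mathrm{key}_{t+1}$ at time $tb$. The two extra unitaries at such a time act on different parties, so they commute.

We verify the hypothesis of Lemma 3.4 with $\lambda=n^{50}$ and $\beta=n^{-40}$. Fix a step $s$, a delayed run $\Phi$ of order $s-1$, and a test at a time $1\le j\le\tau_s$.

**The Later Items Change the Mean by at Most $\beta$.** Condition on the background and on the variables defining the items released before time $\tau_s$. Let $P^A$ and $P^B$ be the products of the planting operators for Alice's and Bob's items of index above $s$. Alice's items are independent and uniform. Given all the symbols, the cells in Bob's items are independent and uniform.

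Plant one party's items one at a time, applying Lemma 3.3(i) to each. The mean squared error is at most $2T/S$ for a key, and at most $2T/2^\ell\le2T/S$ for a list item. So at each time there are local unitaries $U^A,U^B$ such that $P^A\Phi\approx U^A\Phi$ and $P^B\Phi\approx U^B\Phi$. Both approximations have root-mean-square error at most $\vartheta=N\sqrt{2T/S}$, and are exact at time $0$.

We claim that $P^AP^B\Phi\approx U^AU^B\Phi$, with error at most $4T\vartheta$. Local operations only conjugate $U^A$ and $U^B$. When a qubit is sent, first replace the sender's unitary by its new version, and then replace the receiver's. In each replacement, both versions commute with the other factor. So each replacement adds at most $2\vartheta$ to the error, which proves the claim.

Suppose that the test is Bob's. Take the versions of the unitaries for which the $j$th qubit is on Bob's side. Within error $(4T+1)\vartheta$, the state is $U^AP^B\Phi(j)$, and $U^A$ does not affect the test. Planting one uniform cell in a list changes the list's law by at most $2^{-\ell/2}$ in total variation. Indeed, the likelihood ratio is a binomial count divided by its mean $2^\ell$. Given the symbols, these cells are independent of $\xi_s$. So removing $P^B$ changes the mean by at most $N2^{-\ell/2}\le\vartheta$.

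If the test is Alice's, the same argument applies, and planting uniform keys does not change her tables' law at all. In both cases, the total change is at most $(8T+3)\vartheta\le\beta$.

**The Mean in the Delayed Run Is at Most $\beta$.** For $\mathrm{key}_t$, the pair $(a_t,[y_t])$ is uniform and independent of $\Phi(j)$ and of the test. The mean is therefore at most $\lambda/S\le\beta$.

For $\mathrm{list}_t$, fix all symbols, the earlier $y$'s and $u$'s, and all gadgets except the one for $\kappa=\kappa(t,\sigma^t)$. Let Alice first compute and send the matrices $H_{\kappa'\kappa}$ for $\kappa'\ne\kappa$. This costs at most $2rq^{3h}\log(1/\eta)\le B/2$ bits, and Bob can then reconstruct his background input.

The delayed run is now an experiment of the kind in Lemma 3.2, with $y=y_t$. The protocol $V_y$ begins with Alice's extra unitary for $\mathrm{key}_t$, and it is trivial if $j\le(t-1)b$. The address is $[u_t]$. Each cell has weight $2^\ell/m_0$ and measure $1/m_0$, as required. Also $B/2+T+2kb\le B$ and $\lambda\le2^{\ell/4}$. So the mean is at most $2^{-\ell/8}\le\beta$.

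**Conclusion.** By Lemma 3.4, in some delayed run Alice lists $a_N$ with probability at least $0.6-10NT\sqrt\beta>1/2$. In that run, $a_N$ is first used after all communication has ended. So the probability is at most $10/S$, a contradiction. ∎

## D Proof of Theorem 3.7

For a convex body $\mathcal P$, define the norm $\|g\|_{\mathcal P}=\max_{x,x'\in\mathcal P}\langle g,x-x'\rangle$. By the volume bound on covering numbers, a vector of norm at most $a$ can be sent with error $a'$ using $O(n\log(2+a/a'))$ bits.

Put $\Gamma=100Kn$ and $\epsilon'=\epsilon/(K\Gamma^3)$. All processors maintain a body $\mathcal P$ and a scale $\mu$. Processor $i$ shares a reference vector $r_i$ with the server, and $\sum_ir_i=0$. We keep two invariants:

- $\mathcal P$ contains every $\epsilon'$-minimizer and an *anchor* $\bar x$.
- There are subgradients $g_i$ of $f_i$ at $\bar x$ with $\|g_i-r_i\|_{\mathcal P}\le\mu$.

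Initially, $\mathcal P$ is the unit ball, $\bar x=0$, $r_i=0$ and $\mu=2$. Since $f(\bar x)-\min f\le\|\sum_ig_i\|_{\mathcal P}\le K\mu$, we stop and output $\bar x$ once $\mu\le\epsilon/K$.

Let $c$ be the centroid of $\mathcal P$. To *cut along* a vector $d$, its holder announces $\hat d$ with $\|\hat d-d/\|d\|_{\mathcal P}\|_{\mathcal P}\le1/(50n)$. Everyone then intersects $\mathcal P$ with $\{x:\langle\hat d,x-c\rangle\le1/(25n)\}$. This keeps every $x\in\mathcal P$ with $\langle d,x-c\rangle\le\|d\|_{\mathcal P}/(50n)$.

**One Iteration.** Each processor computes a subgradient $g_i'$ at $c$, and reports whether $\|g_i'-r_i\|_{\mathcal P}\ge\Gamma\mu$.

*Case 1: this holds for some $i$.* Cut along $d=g_i'-r_i$. To see that this is safe, use the minorant of $f_i$ at $c$ and the minorants of the other functions at $\bar x$. Since $f_i(c)\ge f_i(\bar x)+\langle g_i,c-\bar x\rangle$, every $x\in\mathcal P$ satisfies
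$$
f(x)\ge f(\bar x)+\langle g_i'-g_i,x-c\rangle+\Big\langle\sum_jg_j,x-\bar x\Big\rangle\ge f(\bar x)+\langle d,x-c\rangle-(K+1)\mu .
$$
So the anchor and all $\epsilon'$-minimizers have $\langle d,x-c\rangle\le(K+2)\mu\le\|d\|_{\mathcal P}/(50n)$, and are kept.

Otherwise, $c$ becomes the anchor. Each processor quantizes $g_i'-r_i$, which gives the server a vector $\hat g_i$ with $\|\hat g_i-g_i'\|_{\mathcal P}\le\mu/\Gamma^3$. Let $d=\sum_i\hat g_i$.

*Case 2: $\|d\|_{\mathcal P}\le\mu/(2\Gamma)$.* Set $r_0=\hat g_0-d$ and $r_i=\hat g_i$ for $i\ge1$. Divide $\mu$ by $\Gamma$.

*Case 3: $\|d\|_{\mathcal P}>\mu/(2\Gamma)$.* Every $\epsilon'$-minimizer satisfies $\langle d,x-c\rangle\le\epsilon'+K\mu/\Gamma^3\le\|d\|_{\mathcal P}/(50n)$. Cut along $d$, and multiply $\mu$ by $\Gamma$.

In all three cases, the invariants are preserved.

**Cost.** For uniform $x\in\mathcal P$, the density of $\langle\hat d,x\rangle$ is at most $n/\|\hat d\|_{\mathcal P}$, as one sees by comparing $\mathcal P$ with the two cones over any section. By Grünbaum's theorem [12], a halfspace through the centroid contains at least a $1/e$ fraction of the volume. So each cut removes at least a $0.3$ fraction.

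The $\epsilon'$-minimizers contain a copy of the unit ball scaled by $\epsilon'/(2K)$. There are therefore $O(n\log(Kn/\epsilon))$ cuts. Case 2 occurs at most $O(\log(K/\epsilon))$ more times than Case 3. Each iteration costs $O(Kn\log(Kn))$ bits, which gives the stated bound. ∎
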